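# Federated Convex Optimization with Pure Privacy: Removing Smoothness via Short Dual Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated convex optimization with an untrusted server and partial participation. Suppose that $M$ machines use $n=MN$ samples in dimension $d$. For smooth losses, Reshef and Levy (2025) obtain a privacy error of order $\sqrt{Md\log T\log(1/\delta)}/(\epsilon n)$ in $T$ rounds, which gives nothing at $\delta=0$. We show that, without smoothness and up to powers of $\log n$, the optimal privacy error is
$$\frac{\sqrt{Md\,\min\{d,\ \log(1/\delta),\ 1+\epsilon N\}}}{\epsilon n}$$
for all polynomially small $\delta$, including $\delta=0$. Our main tool is a primal-dual method in which the contribution of every record travels only a polylogarithmic distance. For smooth losses we also give a one-pass method that loses no factor of $\log T$ and benefits from low heterogeneity. Our lower bound allows unrestricted interaction.

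## 1. Introduction

In Federated Learning (FL), $M$ machines train one model through a server while keeping their data. When the server is untrusted, Differential Privacy (DP) must cover everything that a machine sends. Partial participation adds the difficulty that only some machines can be reached in each round.

Reshef & Levy (2025, Theorem 5.2) treat this setting for convex, $G$-Lipschitz, $L$-smooth losses on a domain of diameter $D$. They sample $m$ machines uniformly in each of $T$ rounds, using $n=mT$ samples and $2n$ gradients. Their method is $\rho^2/2$-zCDP, with excess loss
$$O\left(\frac{(\|\nabla f(x^*)\|+LD)D}{T}+\frac{D\sqrt{\tilde\sigma^2+\tilde\xi^2}}{\sqrt n}+\frac{(G+LD)D\sqrt{Md\log T}}{\rho n}\right).\tag{1}$$
Here $\tilde\sigma$ measures sampling noise and $\tilde\xi$ measures heterogeneity. For $(\epsilon,\delta)$-DP one takes $\rho\asymp\epsilon/\sqrt{\log(1/\delta)}$. Thus (1) diverges both as $L\to\infty$ and as $\delta\to0$. This leads to our question: *what accuracy is possible without a trusted server, when neither smoothness nor a positive $\delta$ is available?*

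Put $N=n/M$, and for $\zeta\in[0,1]$ define
$$\kappa=\min\{d,\log\tfrac1\delta,1+\epsilon N\},\qquad \kappa_\zeta=\min\{d,\log\tfrac1\delta,\ 1+\tfrac dM+\epsilon\sqrt N+\epsilon N\zeta\}.$$

For **Lipschitz losses**, we obtain excess loss
$$\tilde O\left(GD\left(\frac1R+\frac1{\sqrt n}+\frac{\sqrt{Md\kappa}}{\epsilon n}\right)\right)$$
under any schedule that passes through all machines $R$ times (Theorem 5.2). The hidden factor depends only on $\log n$. The machines' distributions may be arbitrary, and $\delta=0$ is allowed. This method makes several passes and uses proximal steps.

For **smooth losses**, we keep the schedule and the $2n$ gradients of (1), and improve its first and last terms (Theorem 5.3). The first becomes $LD^2/T^2$. In the last, $\log T$ disappears and $\log(1/\delta)$ is replaced by $\kappa_\zeta$, up to an additive $\log(1+\epsilon N)$, where $\zeta$ is the relative heterogeneity.

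Finally, a **lower bound** shows that $\kappa$ and $\kappa_\zeta$ are the right quantities (Theorem 2.1).

**Related Work.** Lowy & Razaviyayn (2023) prove a lower bound of $\tilde\Omega(\sqrt{Md}/(\epsilon n))$ for sequentially interactive or compositional protocols. It does not grow as $\delta\to0$. Gao et al. (2024) reach $\tilde O(\sqrt{Md\log(1/\delta)}/(\epsilon n))$ for heterogeneous nonsmooth losses. The rate in Theorem 5.2 is therefore known when $\log(1/\delta)$ is polylogarithmic, and our gain is for smaller $\delta$.

With a trusted curator, the pure-DP rate is known (Asi, Levy & Duchi, 2021), and a final output can be purified (Lin et al., 2025). Neither result protects a long federated transcript. Private gradient differences appear in Zhang et al. (2022), Choquette-Choo et al. (2024) and Reshef & Levy (2024), all under smoothness. The first two combine them with tree aggregation, and the second adds acceleration. We credit other tools where we use them.

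## 2. Preliminaries

**Notations:** $C$ and $c$ are positive absolute constants, $\lesssim$ hides such a constant, and $\Gamma=\log(4n)$. Throughout, $n\ge2$, $N\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1/e$, with $\log(1/0)=\infty$.

### 2.1 Federated Learning

Machine $i$ has i.i.d. samples from $\mathcal D_i$, independently of the other machines. Let $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z)$ and $f=\frac1M\sum_if_i$. Let $x^*$ minimize $f$ on a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D$. The excess loss is $\mathcal R=\mathbb Ef(x_{\rm out})-f(x^*)$.

The set $\mathcal M_t$ participates in round $t$. A schedule is *uniform* if these sets are independent uniform $m$-subsets. In that case $p=m/M$, $n=mT$ and $N=pT$. A *sweep* is an interval of rounds in which every machine appears.

**Assumptions.** Every $f_i(\cdot;z)$ is convex and $G$-Lipschitz. Only Algorithm 2 needs more. For it, the losses are $L$-smooth and:

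- The root-mean-square norm of $\nabla f_i(x;z)-\nabla f_i(x)$ over $z$ is at most $\sigma$. That of its change between $x$ and $y$ is at most $\sigma_L\|x-y\|$.
- The same two bounds hold for $\nabla f_i(x)-\nabla f(x)$ over uniform $i$, with constants $\xi$ and $\xi_L$.

One can always take $\sigma,\xi\le G$ and $\sigma_L,\xi_L\le L$. We set
$$S=G+4LD,\qquad\tilde\sigma=\sigma+4\sigma_LD,\qquad\tilde\xi=\xi+4\xi_LD.$$
These are within a factor of two of the parameters in Reshef & Levy (2025).

### 2.2 Differential Privacy

The transcript $\Pi$ contains the schedule, all messages, any shared randomness, and the output. A protocol is $(\epsilon,\delta)$-DP if
$$\mathbb P_{\mathcal S}(\Pi\in\mathcal O)\le e^\epsilon\,\mathbb P_{\mathcal S'}(\Pi\in\mathcal O)+\delta$$
for every schedule, every event $\mathcal O$, and all datasets $\mathcal S,\mathcal S'$ that differ in one record of one machine.

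It is $\rho^2/2$-zCDP if the two laws have Rényi divergence at most $\alpha\rho^2/2$ at every order $\alpha>1$. This implies $(\rho^2/2+\rho\sqrt{2\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). Hence $\rho=\epsilon/\sqrt{8\log(1/\delta)}$ suffices for $(\epsilon,\delta)$-DP.

### 2.3 Lower Bounds

Here the parties may exchange any finite number of messages. Messages are assumed to have densities with respect to data-independent measures, as bit strings do (proof in Appendix A).

**Theorem 2.1.** Let $d\ge\log n$, $\delta\le(nd)^{-8}$ and $\zeta\in[0,1]$. Give each machine one sample per appearance in a uniform schedule, so exactly $N$ samples when $m=M$. For every $(\epsilon,\delta)$-DP protocol there is an instance with linear losses on a ball, and with $\xi\le\zeta G$, for which
$$\mathcal R\gtrsim GD\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt{Md\kappa_\zeta}}{\epsilon n}\right\}.$$

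Since $\kappa_1\ge\kappa$, the bound holds with $\kappa$ when heterogeneity is unrestricted.

## 3. Private Sums

Both algorithms communicate through *releases*. A machine holds one vector $a_j$ per record, determined by that record and the earlier messages. It releases $A=\sum_ja_j$ at a scale $b>0$ by one of three mechanisms, each with a parameter $k$.

- **Gaussian** ($k=1$). Send $y=A+\mathcal N(0,b^2I)$.
- **Full** ($k=d$). Send $y=A+Z$, where $Z\in\mathbb R^d$ has density proportional to $e^{-\|Z\|/b}$ (Hardt & Talwar, 2010).
- **Sketch** ($k\le d$). Draw $\Phi\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. Send $\Phi$ and $y=\sum_j\psi(a_j)+Z$, where $Z\in\mathbb R^k$ has density proportional to $e^{-\|Z\|/(5b)}$ and
$$\psi(a)=\vartheta^{-1}\Phi a\,\mathbb 1\{\|\Phi a\|\le3\|a\|\},\qquad\vartheta=\mathbb E[X\mathbb 1\{X\le9\}],\quad X\sim\chi_k^2/k.$$

Given a prediction $a_0$ of $A$, the server computes $\mathrm{Dec}(a_0)=y-a_0$, or $\Phi^\top(y-\Phi a_0)$ for a sketch. Projecting before privatizing appears in Nikolov (2023) and Asi et al. (2023). Correcting a prediction by a sketch appears in Hanzely et al. (2018).

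Suppose the changed record contributes $a$ under one dataset and $a'$ under its neighbor. We say that the release *costs* $(\|a\|+\|a'\|)/b$. The next two lemmas are proved in Appendix B.

**Lemma 3.1.** If the costs sum to at most $\rho$ along every transcript, then Gaussian releases are $\rho^2/2$-zCDP, and full or sketched releases are $(\rho,0)$-DP.

**Lemma 3.2.** $\mathrm{Dec}(a_0)$ has mean $A-a_0$. Its mean squared error is $\lesssim dkb^2$ for the first two mechanisms. For a sketch it is
$$\lesssim dkb^2+\frac dk\Big(\|A-a_0\|^2+e^{-k}\big(\textstyle\sum_j\|a_j\|\big)^2\Big).$$

## 4. Our Approach

### 4.1 Challenge without Smoothness

Take $G=D=1$ and $\delta=0$. One full release per machine estimates an average with error $\gamma=d\sqrt M/(\epsilon n)$. We want to optimize with the same error. The usual bounds for two natural methods fall short of this.

**Alternative 1:** Smooth the losses and run $K$ accelerated rounds, as Gao et al. do. Pure DP composes linearly, so each round has noise $K\gamma$. The resulting bound is $1/K+\sqrt K\gamma\gtrsim\gamma^{2/3}$.

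**Alternative 2:** Smooth the losses and release gradient differences, as in (1). The differences scale with $L$ and smoothing costs $1/L$. The resulting bound is $1/L+L\gamma\gtrsim\sqrt\gamma$.

We replace each record's gradient by a dual variable, and keep its total movement small.

### 4.2 Short Dual Paths

In this section $\phi_1,\dots,\phi_{n'}$ are convex 1-Lipschitz losses, and $\mathcal K$ lies within distance 1 of a point $x_0\in\mathcal K$. Write $\mathrm{avg}$ for the average over $j$, and $\bar u=\mathrm{avg}\,u_j$. We seek
$$x^\circ=\arg\min_{x\in\mathcal K}\Big\{\mathrm{avg}\,\phi_j(x)+\tfrac\lambda2\|x-x_0\|^2\Big\}.$$
Define $\phi_j^*(u)=\max_{x\in\mathcal K}\{\langle u,x\rangle-\phi_j(x)\}$ for $\|u\|\le1$, and $+\infty$ otherwise. By the minimax theorem and Lipschitzness, $\phi_j(x)=\max_u\{\langle u,x\rangle-\phi_j^*(u)\}$ on $\mathcal K$.

We modify the primal-dual method (Chambolle & Pock, 2011) in two ways. First, each step is anchored at a heavy-tailed average of the past:
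$$\hat y_t=\sum_{s\ge1}p_sy_{t-s},\qquad p_s=\frac1{s(s+1)},\qquad y_t=y_0\ \text{ for }t\le0.$$
The initial point gets weight $1/t$, as in Halpern (1967), and the other weights damp errors at intermediate time scales. Second, a record that moves becomes harder to move, in the spirit of iterative reweighting (Clarkson, 1995).

Fix $K\le n$, $\eta=c/\Gamma$ and $\beta=c/\Gamma^3$, with $c$ small enough. Start from $u_{j,0}=\tilde u_0=0$ and $\omega_{j,1}=1$. For $t=1,\dots,K$, set
$$\begin{aligned}
x_t&=\arg\min_{x\in\mathcal K}\Big\{\eta\langle\tilde u_{t-1},x\rangle+\tfrac{\eta\lambda}2\|x-x_0\|^2+\tfrac12\|x-\hat x_t\|^2\Big\},\\
u_{j,t}&=\arg\min_{u}\Big\{\eta\phi_j^*(u)-\eta\langle u,x_t\rangle+\tfrac12\omega_{j,t}^2\|u-\hat u_{j,t}\|^2\Big\},\\
\omega_{j,t+1}&=\omega_{j,t}\big(1+\beta\|u_{j,t}-u_{j,t-1}\|\big).
\end{aligned}\tag{2}$$
The record reports $v_{j,t}=u_{j,t}$ if $\omega_{j,t}\le K$, and $v_{j,t}=v_{j,t-1}$ otherwise, with $v_{j,0}=0$. The server learns an estimate $\tilde u_t=\bar v_t+Y_t$. The output is
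$$\bar x=\frac{\sum_t\chi_tx_t}{\sum_t\chi_t},\qquad\chi_t=\sqrt{\min\{t,K+1-t\}}.$$

### 4.3 Sensitivity & Error Analysis

Given the public points $x_t$, the path $v_{j,\cdot}$ depends on record $j$ alone. The following lemmas show that this path is short and that the method still converges (proofs in Appendix C).

**Lemma 4.1.** For every record and every sequence of public points,
$$\sum_t\|v_{j,t}-v_{j,t-1}\|\le B:=2+2\beta^{-1}\log K\lesssim\Gamma^4.$$

**Lemma 4.2.** If $\mathbb E\|Y_t\|^2\le K^{-2}$ for all $t$, then $\mathbb E\|\bar x-x^\circ\|^2\lesssim\Gamma^7/(\lambda K)$. The errors $Y_t$ may be biased and dependent.

## 5. Algorithms for Partial Participation

Both algorithms take a mechanism from Section 3 and a budget $\rho$. Both use tree aggregation (Dwork et al., 2010; Chan et al., 2011).

The first runs (2) inside localization (Feldman et al., 2020; Gao et al., 2024), and boosts its success probability as in Nemirovski & Yudin (1983).

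**Algorithm 1 (Lipschitz losses).** Each machine holds $N$ samples, and $R$ disjoint sweeps are available. For large enough $C$, set
$$P=\lceil\log_2n\rceil,\quad P'=\lceil16\log n\rceil,\quad\nu=\frac{C\Gamma^8\sqrt{Mdk}}{\rho n},\quad K=\Big\lfloor\min\Big\{\frac R{PP'},\frac1\nu,n\Big\}\Big\rfloor.$$
Choose $x^{(0)}\in\mathcal K$, and return it if $K=0$. Otherwise put $\lambda=C\Gamma^7/K+1/\sqrt n$. For $s=1,\dots,P$:

1. Take $\lfloor N/P\rfloor$ unused records from each machine. Restrict to $\mathcal K_s=\mathcal K\cap\mathrm{Ball}(x^{(s-1)},D_s)$, where $D_s=2^{1-s}D$. Measure distances in units of $D_s$ and losses in units of $GD_s$.
2. Run (2) independently $P'$ times from $x^{(s-1)}$, spending one sweep per iteration. At iteration $t$, for every $2^h$ dividing $t$, each machine releases its vectors $v_{j,t}-v_{j,t-2^h}$ at scale $b=2BP'(1+\log_2K)/\rho$. The server forms $\tilde u_t$ by adding $\mathrm{Dec}(0)$ over the machines and the binary decomposition of $(0,t]$, then dividing by $n'=M\lfloor N/P\rfloor$.
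3. Let $x^{(s)}$ be an output within distance $D_s/4$ of more than half of the $P'$ outputs. If none exists, take any output.

Return $x^{(P)}$.

The second algorithm uses the gradient differences of Reshef & Levy inside the accelerated scheme of Lan (2012). It divides the budget geometrically over tree levels, as in Cormode et al. (2012). Comparing with earlier iterates to handle correlated noise is familiar (Koloskova et al., 2023). We put one such iterate per level into the update itself.

**Algorithm 2 (smooth losses).** Let $\tau=\lceil1/p\rceil$ and $H=\lfloor\log_2N\rfloor$. For $0\le h\le H$, set
$$\ell_h=2^h\tau,\qquad b_h=\frac{14S}{\rho}2^{(H-h)/4},\qquad\lambda_h=\frac{b_h\sqrt{Mdk}}{mD}\sqrt{\frac T{\ell_h}}.$$
A level-0 block is a single round, and is *ready* in that round. For $h\ge1$, a level-$h$ block is $I=(t_I-\ell_h,t_I]$, where $t_I$ is a positive multiple of $\ell_h$. Its *window* is $(t_I+\ell_h/2,t_I+\ell_h]$, and it is ready when the window ends. Its children, the level-$(h-1)$ blocks inside it, are ready before the window begins.

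Fix $w_0\in\mathcal K$ and put $w_t=w_0$ for $t<0$. Let $\bar w_t=\sum_{s=1}^tsw_s/\sum_{s=1}^ts$, with $\bar w_0=w_0$. In round $t$:

1. The server announces $x_t=\frac{t-1}{t+1}\bar w_{t-1}+\frac2{t+1}w_{t-1}$ and its previous query. Each $i\in\mathcal M_t$ takes a fresh sample $z$ and releases, at scale $b_0$,
$$s_{t,i}=t\nabla f_i(x_t;z)-(t-1)\nabla f_i(x_{t-1};z).$$
The server sets $\hat A_{\{t\}}=\sum_{i\in\mathcal M_t}\mathrm{Dec}_i(0)$.
2. At its first appearance in the window of a level-$h$ block $I$, a machine releases the vectors it computed during $I$, possibly none, at scale $b_h$. When the window ends, the server sets
$$\hat A_I=Mc_I+\frac1{\pi_h}\sum_{i\text{ reporting}}\mathrm{Dec}_i(c_I),\qquad\pi_h=1-(1-p)^{\ell_h/2}.$$
For sketches, $Mc_I$ is the sum of the children's estimates. For the other mechanisms, $c_I=0$.
3. The maximal ready blocks partition $(0,t]$. Let $m\tilde q_t$ be the sum of their estimates. Update
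$$w_t=\arg\min_{w\in\mathcal K}\Big\{\langle\tilde q_t,w\rangle+L\|w-w_{t-1}\|^2+\sum_{h=0}^H\frac{\lambda_h}2\|w-w_{t-4\ell_h}\|^2\Big\}.$$

Return $\bar w_T$. Step 3 is a single projection. Sketching adds $O(dk)$ arithmetic per sample and level.

### 5.1 Privacy Guarantees

**Theorem 5.1.** Both algorithms are $\rho^2/2$-zCDP with Gaussian releases, and $(\rho,0)$-DP with full or sketched releases.

*Proof.* In Algorithm 1, a record belongs to one phase. By Lemma 4.1, it costs at most $2B/b$ per level and run, and so at most $\rho$ overall. In Algorithm 2, $\|s_{t,i}\|\le S$ along every transcript (Appendix D.2). A record enters at most one release per level, and $\sum_h2S/b_h\le\rho$. Now apply Lemma 3.1. ∎

### 5.2 Convergence Guarantees

Our main result needs no smoothness (proof in Appendix D.1).

**Theorem 5.2.** Let the losses be convex and $G$-Lipschitz, and let each machine hold $N\ge\lceil\log_2n\rceil$ samples. On every schedule containing $R$ disjoint sweeps, Algorithm 1 with a suitable mechanism is $(\epsilon,\delta)$-DP and satisfies
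$$\mathcal R\lesssim GD\log^{15}(4n)\left(\frac1R+\frac1{\sqrt n}+\frac{\sqrt{Md\kappa}}{\epsilon n}\right).$$

*Proof Sketch.* Short paths let the tree track $\bar v_t$ almost as accurately as a single mean. Lemma 4.2 then allows each phase to halve the search radius. Stability transfers the result to the population loss. ∎

For $R\ge\sqrt n$, this matches Theorem 2.1 up to the logarithmic factor, which we have not optimized. A uniform schedule of length $O((M/m)R\log(nR))$ contains $R$ disjoint sweeps with probability at least $1-1/n$, by a union bound.

Under smoothness we get sharper bounds in one pass (proof in Appendix D.2).

**Theorem 5.3.** Under the smoothness assumptions and a uniform schedule, Algorithm 2 computes at most $2n$ gradients and satisfies
$$\mathcal R\le\frac{2LD^2}{T^2}+\frac{2D\sqrt{\tilde\sigma^2+\tilde\xi^2}}{\sqrt n}+\frac{CSD\sqrt{Md}}{n}\,\Psi.$$

- For $\rho^2/2$-zCDP with $\rho\le\sqrt d$, one can take $\Psi=1/\rho$.
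- For $(\epsilon,\delta)$-DP, one can take $\Psi=\sqrt{\kappa_\zeta^+}/\epsilon$. Here $\zeta=\tilde\xi/S$, and $\kappa_\zeta^+$ is $\kappa_\zeta$ with $\log(1+\epsilon N)$ added to the third entry of the minimum.

*Proof Sketch.* Noise from level $h$ has mean zero given the history $4\ell_h$ rounds earlier. The matching proximal term reduces its effect by a factor of $\sqrt{\ell_h/T}$, so the levels sum geometrically. For sketches, the prediction $c_I$ removes the part of the signal that the machines share. ∎

Suppose $L\le G/D$ and $T\ge n^{1/4}$. Then Theorems 2.1 and 5.3 agree up to a constant whenever $\kappa_\zeta^+\asymp\kappa_\zeta$, which includes all $\epsilon\ge N^{-1/3}$. For example, take $G=D=\epsilon=1$, $\delta=\zeta=0$ and $M=d=N$. The optimal error is then $\Theta(N^{-3/4})$, whereas full-dimensional noise gives $N^{-1/2}$.

## 6. Conclusion

Up to logarithms, private federated optimization of Lipschitz convex losses is no harder than the linear case, even under pure DP. Under smoothness, one pass suffices and the loss is usually only a constant factor. We leave open a linear-time version of Algorithm 1 and a heterogeneity-dependent bound without smoothness. Also, our $\epsilon\sqrt N$ lower bound uses equal objectives but different distributions, so identical distributions may be easier.

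## A. Proofs of Section 2

We use a score argument (Cai et al., 2021), add information across machines (Cai et al., 2024), and group records (Steinke & Ullman, 2016). Constraining the group centers to sum to zero produces the dependence on heterogeneity.

### A.1 Two Lemmas

Collecting the messages of each machine factors the transcript density as $\prod_iF_i(\Pi,\mathcal S_i)$. In particular, machines' inputs that are independent remain independent given $\Pi$.

**Lemma A.1.** Suppose $\mathcal S,\mathcal S'$ differ in at most $b_i$ records at each machine $i\in J$, and agree elsewhere. Then $\mathbb P_{\mathcal S}(\mathcal O)\le e^{\bar\epsilon}\mathbb P_{\mathcal S'}(\mathcal O)+\bar\delta$, where
$$\bar\epsilon=\sum_{i\in J}(1+\epsilon b_i),\qquad\bar\delta=2\delta\sum_{i\in J}b_ie^{\epsilon b_i}.$$

*Proof.* Let $\mathcal B_i=\{F_i(\Pi,\mathcal S_i)>e^{1+\epsilon b_i}F_i(\Pi,\mathcal S_i')\}$. Group privacy for a change at machine $i$ alone gives $\mathbb P_{\mathcal S}(\mathcal B_i)\le e^{-1}\mathbb P_{\mathcal S}(\mathcal B_i)+b_ie^{\epsilon b_i}\delta$. So $\bigcup_i\mathcal B_i$ has probability at most $\bar\delta$. Outside this event, the density ratio is at most $e^{\bar\epsilon}$. ∎

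**Lemma A.2.** Let $U\sim\mathcal N(0,vI_d)$ be independent of $\Pi'$. Let $\mathsf P,\mathsf Q$ be the laws of $(U,\Pi)$ and $(U,\Pi')$, and suppose $\mathsf P(\mathcal O)\le e^{\bar\epsilon}\mathsf Q(\mathcal O)+\bar\delta$ for all events. Then
$$\mathbb E\|\mathbb E[U\mid\Pi]\|^2\lesssim v\big(1+\bar\epsilon+d\sqrt{\bar\delta}\big).$$
If the hypothesis also holds with $\mathsf P,\mathsf Q$ exchanged, $\Pi'$ has the law of $\Pi$, and $\bar\epsilon\le1$, then $1+\bar\epsilon$ can be replaced by $\bar\epsilon^2$.

*Proof.* Take $v=1$, and write $h(\Pi)=\mathbb E[U\mid\Pi]$ and $y=\mathbb E\|h\|^2$. The measure $\mathsf R=(\mathsf P-e^{\bar\epsilon}\mathsf Q)_+\le\mathsf P$ has mass at most $\bar\delta$. Also $\mathbb E\|U\|^4\le3d^2$.

Let $X$ be the component of $U$ along $h$, using a fixed direction where $h=0$. Under $\mathsf Q$ it is standard normal. Jensen and Cauchy–Schwarz give
$$y\le\mathbb E_{\mathsf P}X^2\le4\bar\epsilon+e^{\bar\epsilon}\mathbb E_{\mathsf Q}[X^2\mathbb 1\{X^2>4\bar\epsilon\}]+d\sqrt{3\bar\delta}\le4\bar\epsilon+\sqrt6+d\sqrt{3\bar\delta}.$$

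For the second claim, let $X=\langle U,h\rangle$. Then $\mathbb E_{\mathsf P}X=\mathbb E_{\mathsf Q}X^2=y\le d$, $\mathbb E_{\mathsf Q}X=0$ and $\mathbb E_{\mathsf P}X^2\le3d^2$. Moreover $|\mathsf P-\mathsf Q|\le2\bar\epsilon\mathsf Q+\mathsf R+(\mathsf Q-e^{\bar\epsilon}\mathsf P)_+$. Hence $y\le2\bar\epsilon\sqrt y+3d\sqrt{\bar\delta}$, which implies the claim. ∎

### A.2 Proof of Theorem 2.1

We may assume $\epsilon\ge1/n$, since the bound is already of order $GD$ at that value. By scaling, take $\mathcal K$ to be the unit ball, $f(x;z)=-\langle x,z\rangle$ and $G=20\sqrt d$. Extend the protocol to larger records by replacing them with zero. This preserves privacy.

Write $x$ for the output, $\mu$ for the average of the machines' means, and $N_i$ for their sample counts. Then $N_i\sim\mathrm{Bin}(T,p)$ and $\mathbb EN_i^2\le2N^2$.

**Reduction.** Each construction below uses at most $4nd$ independent standard Gaussian vectors, written $g$ with indices, and has $\mu\sim\mathcal N(0,a_*^2I)$. We will show that
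$$\mathbb E\langle x,\mu\rangle\le a_*\sqrt d/4.\tag{3}$$
Since $\mathbb E\|\mu\|\ge a_*\sqrt{2d/\pi}$, the loss $\|\mu\|-\langle x,\mu\rangle\in[0,2\|\mu\|]$ then has mean at least $a_*\sqrt d/2$.

Now replace every $g$ by $g\mathbb 1\{\|g\|\le5\sqrt d\}$. This keeps each $g$ centered and gives all records norm at most $G$. It changes the experiment with probability at most $4nde^{-8d}<1/64$. By Cauchy–Schwarz, the mean loss remains at least $a_*\sqrt d/4$. Thus (3) yields an instance with $\mathcal R\gtrsim GDa_*$.

Let $k=\max\{1,c_0\kappa_\zeta\}$ for a small constant $c_0\le1/4$. If $k>1$, then $k\le c_0d$ and $e^{2k}\le\delta^{-1/2}$. Moreover, one of $\epsilon\sqrt N$, $\epsilon N\zeta$ and $d/M$ is then at least $\kappa_\zeta/4\ge k$. Call these Cases 1, 2 and 3, and call $k=1$ Case 0.

**Constructions for Cases 0–2.** Let $\theta=ag_0$ with $a\le1$. In Cases 1 and 2, let $r=\lceil\epsilon N/k\rceil\le2\epsilon N/k$. Give each record an independent uniform label $l(i,j)\in[r]$, and set $u_{il}=g'_{il}-\frac1r\sum_{l'}g'_{il'}$. Define:

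| Case | Record $z_{ij}$ | Score $Z_i$ |
|---|---|---|
| 0 | $\theta+g_{ij}$ | $\sum_jg_{ij}$ |
| 1 | $\theta+g_{ij}+u_{i,l(i,j)}$ | $\sum_jg_{ij}$ |
| 2 | $\theta+g_i/r+u_{i,l(i,j)}$ | $rg_i$ |

The instance is determined by $\theta$, the $u_{il}$ and the $g_i$. Since $\sum_lu_{il}=0$, also after truncation, we have $\xi=0$ and $\mu=\theta$ in Cases 0 and 1. In Case 2, $\xi\le5\sqrt d/r\le\zeta G$ after truncation.

Put $Z=\sum_iZ_i$. Given the schedule and labels, $\theta-a^2Z$ is jointly Gaussian with the records and uncorrelated with them. It is therefore independent of $x$. In Case 2 we also have $\mu=\theta+Z/(Mr^2)$. It follows that
$$\mathbb E\langle x,\mu\rangle=a_*^2\,\mathbb E\langle x,Z\rangle,\tag{4}$$
where $a_*^2=a^2$ in Cases 0 and 1, and $a_*^2=a^2+1/(Mr^2)$ in Case 2.

In Case 0, $\mathbb E\langle x,Z\rangle\le\sqrt{nd}$. Taking $a=1/(4\sqrt n)$ proves the statistical term, for all parameter values.

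**Bounding the scores.** Let $\mathcal G$ consist of $\theta$, the schedule and the labels, and put $h_i=\mathbb E[Z_i\mid\Pi,\mathcal G]$. By conditional independence, $\mathbb E\langle h_i,h_{i'}\rangle=\mathbb E\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$. Hence $\mathbb E\langle x,Z\rangle\le(\sum_i\mathbb E\|h_i\|^2)^{1/2}$.

In Case 0, condition on $\mathcal G$ and apply the second part of Lemma A.2 to each $g_{ij}$, obtaining $\Pi'$ by resampling it. Since $d\sqrt\delta\le\epsilon^2$, we get $\mathbb E\|h_i\|^2\lesssim\epsilon^2N^2$.

In Cases 1 and 2, write $Z_i=\sum_lU_l$ with $U_l=u_{il}+Z_i/r$. Given $\mathcal G$, the covariance of $U_l$ with a record of machine $i$ that has another label is $-1/r+1/r=0$. So $U_l$ is independent of the transcript obtained by zeroing that machine's $b$ records with label $l$. Its coordinate variance is $v\le1+N_i/r^2$ in Case 1, where $r^2\ge N$, and $v\le2$ in Case 2.

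Here $b\sim\mathrm{Bin}(T,p/r)$, so $\epsilon\mathbb Eb\le k$ and $\mathbb Ee^{\epsilon b}\le e^{2k}$. Also $\mathbb E[N_ib]\le2N^2/r$. The parameters in Lemma A.1 therefore satisfy
$$\mathbb E[v(1+\bar\epsilon)]\lesssim k,\qquad\mathbb E[vd\sqrt{\bar\delta}]\lesssim n^{3/2}d\,\delta^{1/4}\le1.$$
Lemma A.2 gives $\mathbb E\|h_i\|^2\lesssim r^2k\lesssim\epsilon^2N^2/k$.

In all three cases, $\mathbb E\langle x,Z\rangle\le C_1\epsilon N\sqrt{M/k}$, with $C_1$ independent of $c_0$. Choose
$$a=\min\{1,a_0\},\qquad a_0=\frac{\sqrt{dk/M}}{8C_1\epsilon N}.$$
In Case 2, $1/(r\sqrt M)\le k/(\epsilon N\sqrt M)\le a_0$ once $c_0\le(8C_1)^{-2}$. Thus $a\le a_*\le2a_0$ in every case, and (4) gives (3).

**Case 3.** Let $r=\lfloor c_1\sqrt{d/(Mk)}\rfloor$, which is positive if $c_0\le c_1^2/4$. Let $q=\min\{1,rk/(\epsilon N)\}$ and $u_l=g_0+g_l$. All machines share one distribution, which gives each $u_l$ with probability $q/r$ and zero otherwise. Then $\xi=0$, $\mu=\frac qr\sum_lu_l$ and $a_*\ge q$.

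The vector $U_l=u_l-\frac1{r+1}\sum_{l'}u_{l'}$ is independent of the other centers and has coordinate variance at most 1. Condition on the schedule and labels, and zero all copies of $u_l$ on all machines. Lemma A.1 applies with $\mathbb E\bar\epsilon\le2Mk$ and $\mathbb E\bar\delta\le2n^2\sqrt\delta$. Lemma A.2 then gives $\mathbb E\langle x,U_l\rangle\le C_2\sqrt{Mk}$.

Since $\mu=q\frac{r+1}r\sum_lU_l$, taking $c_1=1/(8C_2)$ proves (3). Finally, $q\gtrsim\min\{1,\sqrt{Mdk}/(\epsilon n)\}$. ∎

## B. Proofs of Section 3

**Proof of Lemma 3.1.** We have $\vartheta\ge1-\mathbb EX^2/9\ge2/3$, so $\|\psi(a)\|\le5\|a\|$. The log density ratio of a full or sketched release is thus at most its cost. These ratios add along the transcript.

For Gaussian releases we argue as Feldman & Zrnic (2021). Let $W_r$ be the likelihood ratio of release $r$, and $\rho_r$ its cost. Under the second dataset, $\prod_rW_r^\alpha e^{-\alpha(\alpha-1)\rho_r^2/2}$ is a supermartingale. Since $\sum_r\rho_r^2\le\rho^2$, the Rényi bound follows. ∎

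**Proof of Lemma 3.2.** A vector in $\mathbb R^k$ with density proportional to $e^{-\|Z\|/b}$ has second moment $k(k+1)b^2$. This settles the full mechanism, and the Gaussian case is immediate.

For a sketch,
$$\mathrm{Dec}(a_0)=\Phi^\top\Phi(A-a_0)+\sum_j\Phi^\top(\psi(a_j)-\Phi a_j)+\Phi^\top Z.$$
The last term is centered, with second moment $\frac dk\mathbb E\|Z\|^2\lesssim dkb^2$.

For a unit vector $a$, put $X=\|\Phi a\|^2$. Given $\Phi a$, we have $\Phi^\top\Phi a=Xa+\sqrt{X/k}\,g$, with $g$ standard Gaussian on $a^\perp$. Hence $\mathbb E\Phi^\top\Phi a=\mathbb E\Phi^\top\psi(a)=a$ and $\mathbb E\|\Phi^\top\Phi a\|^2\lesssim d/k$.

Chernoff's bound gives $\mathbb P(X>9)\le e^{-2k}$. By Cauchy–Schwarz, $\mathbb E[(X+X^2)\mathbb 1\{X>9\}]\lesssim e^{-k}$, and so $1-\vartheta\lesssim e^{-k}$. Therefore
$$\mathbb E\|\Phi^\top(\psi(a)-\Phi a)\|^2=\mathbb E\Big[\big(\vartheta^{-1}\mathbb 1\{X\le9\}-1\big)^2\big(X^2+\tfrac{d-1}kX\big)\Big]\lesssim\tfrac dke^{-k}.$$
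Minkowski's inequality completes the proof. ∎

## C. Proofs of Section 4

### C.1 Proof of Lemma 4.1

Let $t'\le K$ be the last time with $\omega_{j,t'}\le K$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the steps before $t'$ have total length at most $2\beta^{-1}\log K$. Step $t'$ has length at most 2, and $v_j$ is constant afterwards. ∎

### C.2 A Weighted Energy Inequality

Sequences are now indexed by $\mathbb Z$. Products of sequences are pointwise, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ sum over time. Put $\chi_t=0$ outside $[1,K]$. Then
$$\|\Delta\chi\|_2^2\lesssim\Gamma,\qquad\sum_{t=1}^K\chi_t^{-2}\lesssim\Gamma,\qquad\|\chi\|_2\le K,\qquad\sum_t\chi_t\gtrsim K^{3/2},$$
where $(\Delta y)_t=y_t-y_{t-1}$. Define
$$(\Lambda y)_t=y_t-\hat y_t,\quad(Jy)_t=\sum_{s\ne t}p_{|t-s|}\chi_s(y_t-y_s),\quad(\mathsf My)_t=\sum_{s\ne t}p_{|t-s|}\|y_t-y_s\|.$$

For $y$ supported in $[1,K]$, we claim that
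$$\|\mathsf My\|_2\lesssim\Gamma\|\Delta y\|_2,\qquad\langle\Lambda y,(\Lambda+\Lambda^*)y\rangle_2\ge\tfrac1{20}\|\Delta y\|_2^2.\tag{5}$$

For the first claim, $\sum_{s\ge r}p_s=1/r$ gives
$$(\mathsf My)_t\le\sum_{r\ge1}\frac{\|\Delta y_{t-r+1}\|+\|\Delta y_{t+r}\|}r.$$
The kernel $1/r$ has $\ell_1$ norm $\lesssim\Gamma$ on $r\le K$, and $\ell_2$ norm at most $K^{-1/2}$ on $r>K$. Apply Young's convolution inequality to both parts, using $\|\Delta y\|_1\le\sqrt{K+1}\|\Delta y\|_2$.

For the second claim, $\Lambda$ is a convolution, so the inner product equals $\frac12\|(\Lambda+\Lambda^*)y\|_2^2$. For $0<|\theta|\le\pi$, the Fourier symbol of $\Lambda+\Lambda^*$ is
$$2\sum_sp_s(1-\cos s\theta)\ge\sum_{s\le\pi/|\theta|}\frac{2\theta^2}{\pi^2}\ge\frac{|\theta|}\pi\ge\frac{|1-e^{i\theta}|}\pi.$$
Parseval's identity gives (5). We now extend it to moving weights.

**Lemma C.1.** Let $\|u_t\|\le1$, with $\Delta u$ supported in $[1,K]$. Let $\omega_t=1$ for $t\le1$, and $0\le\omega_{t+1}-\omega_t\le\beta\omega_t\|\Delta u_t\|$. Put $Q=\|\chi\omega\Delta u\|_2$ and $\Omega=\omega_{K+1}$. Then
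$$\Omega\le1+Q,\qquad\|\chi\omega\Lambda u\|_2+\|\omega Ju\|_2\lesssim\Gamma(Q+\Gamma),$$
$$\langle\chi\omega\Lambda u,\omega Ju\rangle_2\ge Q^2/100-C\Gamma^5.$$

*Proof.* Cauchy–Schwarz gives $\Omega\le1+C\beta\sqrt\Gamma Q$, which proves the first claim.

Let $a=\chi\omega$ and $y=au$. Since $a_{t+1}-a_t=\chi_t(\omega_{t+1}-\omega_t)+\omega_{t+1}(\chi_{t+1}-\chi_t)$,
$$E:=\|\Delta a\|_2+\Omega\|\Delta\chi\|_2\le\beta Q+2\Omega\|\Delta\chi\|_2\lesssim\beta\Gamma Q+\sqrt\Gamma.$$
Also $\Delta y_t=a_t\Delta u_t+(\Delta a_t)u_{t-1}$, so $\big|\|\Delta y\|_2-Q\big|\le E$.

Direct expansion gives
$$(a\Lambda u-\Lambda y)_t=\sum_{s<t}p_{t-s}(a_s-a_t)u_s,$$
$$(\omega Ju-(\Lambda+\Lambda^*)y)_t=\sum_{s\ne t}p_{|t-s|}\big[(a_s-a_t)u_s+\omega_t(\chi_s-\chi_t)(u_t-u_s)\big].$$
Both have norm at most $(\mathsf Ma)_t+2\Omega(\mathsf M\chi)_t$. By (5), both have $\ell_2$ norm $\lesssim\Gamma E$. Likewise, $\Lambda y$ and $(\Lambda+\Lambda^*)y$ have $\ell_2$ norm $\lesssim\Gamma(Q+E)$. This proves the second claim.

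Using the second part of (5),
$$\langle a\Lambda u,\omega Ju\rangle_2\ge\frac{Q^2}{40}-C\Gamma^2E(Q+E)\ge\frac{Q^2}{80}-C'\Gamma^4E^2.$$
Finally, $\Gamma^4E^2\lesssim\beta^2\Gamma^6Q^2+\Gamma^5=c^2Q^2+\Gamma^5$, and $c$ is small. ∎

### C.3 Proof of Lemma 4.2

Equip pairs $z=(x,(u_j)_j)$ with the inner product $\langle x,x'\rangle+\mathrm{avg}\langle u_j,u_j'\rangle$. Let $r(x)=\frac\lambda2\|x-x_0\|^2$ on $\mathcal K$ and $+\infty$ elsewhere. Define
$$F(z)=\big(\partial r(x)+\bar u,\ (\partial\phi_j^*(u_j)-x)_j\big).$$
The bilinear terms cancel in inner products, so for $g\in F(z)$ and $g'\in F(z')$,
$$\langle g-g',z-z'\rangle\ge\lambda\|x-x'\|^2.\tag{6}$$
By the minimax theorem, $0\in F(z^\circ)$ for some $z^\circ=(x^\circ,u^\circ)$.

Put $e_t=\bar u_t-\tilde u_{t-1}$. The optimality conditions of (2) say that
$$g_t:=\big(-(\Lambda x)_t+\eta e_t,\ (-\omega_{j,t}^2(\Lambda u_j)_t)_j\big)\in\eta F(z_t).$$
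Extend the iterates constantly after time $K$. Lemma C.1 applies to each $(u_j,\omega_j)$, with values $Q_j,\Omega_j$. It also applies to $x-x_0$ with $\omega\equiv1$, with value $Q_0$. Let $\bar Q^2=Q_0^2+\mathrm{avg}\,Q_j^2$.

**Bounding the error.** Write
$$e_t=(\bar u_t-\bar u_{t-1})+(\bar u_{t-1}-\bar v_{t-1})-Y_{t-1},\qquad Y_0=0.$$
Since $\omega_j\ge1$, we have $\|\chi\Delta\bar u\|_2\le\bar Q$. A record with $v_j\ne u_j$ has $\Omega_j>K$, and by Markov's inequality the fraction of such records is at most $(1+\bar Q)/K$. Hence
$$\|\chi e\|_2\le3\bar Q+2+\mathcal Y,\qquad\mathcal Y^2:=\sum_t\chi_t^2\|Y_{t-1}\|^2,\qquad\mathbb E\mathcal Y^2\le1.$$

**Bounding the movement.** We sum (6) over all pairs of times, which is a multiplier argument in the sense of Zames & Falb (1968):
$$\sum_t\chi_t\langle g_t,(Jz)_t\rangle=\frac12\sum_{s\ne t}p_{|t-s|}\chi_s\chi_t\langle g_t-g_s,z_t-z_s\rangle\ge0.$$
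Substituting $g_t$ gives
$$\langle\chi\Lambda x,Jx\rangle_2+\mathrm{avg}\,\langle\chi\omega_j\Lambda u_j,\omega_jJu_j\rangle_2\le\eta\|\chi e\|_2\|Jx\|_2.$$
By Lemma C.1,
$$\bar Q^2/100\le C\Gamma^5+C\eta\Gamma(3\bar Q+2+\mathcal Y)(\bar Q+\Gamma).$$
Since $\eta\Gamma=c$ is small, $\bar Q^2\lesssim\Gamma^5+\mathcal Y^2$.

**Bounding the distance.** Apply (6) to $z_t$ and $z^\circ$, whose components are each at most 2 apart. Cauchy–Schwarz and Lemma C.1 give
$$\begin{aligned}
\eta\lambda\sum_t\chi_t\|x_t-x^\circ\|^2&\le2\sqrt K\Big(\|\chi\Lambda x\|_2+\eta\|\chi e\|_2+\mathrm{avg}\,\Omega_j\|\chi\omega_j\Lambda u_j\|_2\Big)\\
&\lesssim\sqrt K\,\Gamma(\bar Q^2+\Gamma^2+\mathcal Y^2).
\end{aligned}$$
The right side has expectation $\lesssim\sqrt K\Gamma^6$. Divide by $\eta\lambda\sum_t\chi_t$ and use Jensen's inequality. ∎

## D. Proofs of Section 5

### D.1 Proof of Theorem 5.2

Choose the mechanism according to the smallest entry of $\kappa$:

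- If it is $d$, use full releases with $\rho=\epsilon$.
- If it is $\log(1/\delta)$, use Gaussian releases with $\rho=\epsilon/\sqrt{8\log(1/\delta)}$.
- If it is $1+\epsilon N$, use sketches with $k=\lceil\epsilon N\rceil$ and $\rho=\epsilon$.

In each case $k/\rho^2\le8\kappa/\epsilon^2$, and Theorem 5.1 gives $(\epsilon,\delta)$-DP. If $K=0$, the claim follows from $\mathcal R\le GD$.

**One phase.** Condition on the earlier phases and on this phase's data. Each release has error variance $\lesssim dkb^2$ by Lemma 3.2. For sketches this uses $\sum_j\|a_j\|\le2N\le2kb$. The errors are martingale differences, $b\lesssim\Gamma^6/\rho$, and $n'\gtrsim n/\Gamma$. Therefore
$$\mathbb E\|Y_t\|^2\lesssim\frac{\Gamma Mdkb^2}{n'^2}\lesssim\frac{\Gamma^{15}Mdk}{\rho^2n^2}.$$
By the choice of $\nu$, we get $\mathbb E\|Y_t\|^2\le\nu^2\le K^{-2}$.

Let $x_s^\circ$ be the exact regularized minimizer of phase $s$. Lemma 4.2 and the choice of $\lambda$ give $\mathbb E\|\bar x-x_s^\circ\|^2\le D_s^2/256$. So each run lands within $D_s/8$ of $x_s^\circ$ with probability at least $3/4$.

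By Hoeffding's inequality, more than half of the runs do so with probability at least $1-n^{-2}$. On that event $\|x^{(s)}-x_s^\circ\|\le3D_s/8$, so $x_s^\circ\in\mathcal K_{s+1}$.

**Population loss.** In the original units, phase $s$ has regularization $\lambda G/D_s$. Replacing one record moves $x_s^\circ$ by at most $2D_s/(\lambda n')$. Exchanging each record with an independent copy from its own machine thus bounds the expected generalization gap by $2GD_s/(\lambda n')$, as in Shalev-Shwartz et al. (2009) and Gao et al. (2024). For any $y\in\mathcal K_s$ determined by the earlier phases,
$$\mathbb E[f(x_s^\circ)-f(y)]\le GD_s\Big(\frac\lambda2+\frac2{\lambda n'}\Big).$$
Set $x_0^\circ=x^*$, and let $y$ be the projection of $x_{s-1}^\circ$ onto $\mathcal K_s$. It differs from $x_{s-1}^\circ$ with probability at most $n^{-2}$. Sum over $s$, and use $\|x^{(P)}-x_P^\circ\|\le2D_P\le4D/n$:
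$$\mathcal R\lesssim GD\Big(\lambda+\frac1{\lambda n'}+\frac1n\Big)\lesssim GD\Big(\frac{\Gamma^7}K+\frac\Gamma{\sqrt n}\Big).$$
Finally, $1/K\lesssim\Gamma^2/R+\nu+1/n$. ∎

### D.2 Proof of Theorem 5.3

We prove the bound with $\Psi=\sqrt k/\rho$ for each mechanism. For sketches we take $\rho=\epsilon$ and
$$k=\big\lceil C_0\big(1+d/M+\epsilon\sqrt N+\epsilon N\zeta+\log(1+\epsilon N)\big)\big\rceil,$$
with a constant $C_0\ge2$ fixed below. If this exceeds $d$, the full mechanism is at least as good. Choosing the best mechanism then gives the theorem.

**Gradient differences.** Write $\alpha_{1:t}=t(t+1)/2$. For $t\ge2$, the definitions give
$$\alpha_{1:t}(x_t-x_{t-1})=t(w_{t-1}-x_{t-1})+(t-1)(w_{t-1}-w_{t-2}).$$
Thus $(t-1)\|x_t-x_{t-1}\|\le4D$ and $\|s_{t,i}\|\le S$.

Define $\bar s_{t,i}$ and $\bar s_t$ like $s_{t,i}$, using $f_i$ and $f$. By Minkowski's inequality, $s_{t,i}$ has conditional variance at most $\tilde\sigma^2$, and $\frac1M\sum_i\|\bar s_{t,i}-\bar s_t\|^2\le\tilde\xi^2$.

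Let $q_t=\frac1m\sum_{r\le t}\sum_{i\in\mathcal M_r}s_{r,i}$. Then $\varepsilon_t=q_t-t\nabla f(x_t)$ is a martingale. Sampling without replacement has no more variance than sampling with replacement, so
$$\mathbb E\|\varepsilon_t\|^2\le t(\tilde\sigma^2+\tilde\xi^2)/m.\tag{7}$$

**Block errors.** Let $V_0$ be the largest mean squared error of a sum of at most $4\tau$ consecutive level-0 estimates. For $h\ge1$, let $V_h$ be the largest mean squared error of a level-$h$ estimate that is ready by round $T$. We claim that
$$V_h\lesssim Mdkb_h^2.\tag{8}$$
At level 0 there are at most $4\tau m\le8M$ releases, whose errors are martingale differences. So Lemma 3.2 gives (8).

Fix a block $I$ at level $h\ge1$, and let $A_i$ be machine $i$'s sum over it. Condition on the history before the window. The indicators of reporting are exchangeable, with mean $\pi_h\ge1-e^{-2^{h-1}}\ge1/2$. Their covariances are nonpositive, because two given machines both miss a round with probability at most $(1-p)^2$. Their covariance matrix therefore has norm at most $2\pi_h(1-\pi_h)$.

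The release randomness is independent of these indicators. Hence $\hat A_I$ is conditionally unbiased for $\sum_iA_i$, with mean squared error at most
$$2\sum_i\mathrm{Var}\big(\mathrm{Dec}_i(c_I)\big)+4(1-\pi_h)\sum_i\|A_i-c_I\|^2.\tag{9}$$

For Gaussian and full releases, $c_I=0$ and $\mathbb E\|A_i\|^2\lesssim4^hS^2$. The second term of (9) thus has mean $\lesssim MS^2\lesssim Mdkb_h^2$, since $\rho\le\sqrt d$. This proves (8) for these mechanisms.

For sketches, split
$$\sum_i\|A_i-c_I\|^2=\min_a\sum_i\|A_i-a\|^2+\frac1M\Big\|Mc_I-\sum_iA_i\Big\|^2.$$
The last term has mean at most $4V_{h-1}/M$. In the first, take $a=p\sum_{t\in I}\bar s_t$. The martingale sum $A_i-p\sum_{t\in I}\bar s_{t,i}$ has second moment at most $p\ell_hS^2\le NS^2$. So the first term has mean at most $2MS^2(N+N^2\zeta^2)$.

The number of vectors in a release has second moment at most $2N^2$. Lemma 3.2 and (9) give
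$$V_h\lesssim Mdkb_h^2+\frac dkMS^2\big(N+N^2\zeta^2+N^2e^{-k}\big)+\frac d{kM}V_{h-1}.$$
The bracket is at most $3k^2/\epsilon^2$. Hence $V_h\le C_3(Mdkb_h^2+V_{h-1}/C_0)$, with $C_3$ independent of $C_0$. Since $b_{h-1}^2=\sqrt2\,b_h^2$, taking $C_0\ge3C_3$ proves (8) by induction.

**Age of the noise.** A maximal ready block at level $h$ lies in $(t-4\ell_h,t]$. For $h<H$ this holds because its parent is not ready, and for $h=H$ because $2\ell_H>T$. Therefore $\tilde q_t=q_t+\sum_hY_t^h$, where
$$\mathbb E\|Y_t^h\|^2\lesssim Mdkb_h^2/m^2,$$
and $Y_t^h$ has mean zero given the history up to round $t-4\ell_h$. Consequently,
$$\mathbb E\langle Y_t^h,x^*-w_t\rangle=\mathbb E\langle Y_t^h,w_{t-4\ell_h}-w_t\rangle\le\frac{\mathbb E\|Y_t^h\|^2}{2\lambda_h}+\frac{\lambda_h}2\mathbb E\|w_t-w_{t-4\ell_h}\|^2.\tag{10}$$

**Excess loss.** We have $\bar w_t-x_t=\frac t{\alpha_{1:t}}(w_t-w_{t-1})$ and $t^2\le2\alpha_{1:t}$. Smoothness and convexity at $x_t$ give
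$$\alpha_{1:t}f(\bar w_t)\le\alpha_{1:t-1}f(\bar w_{t-1})+tf(x^*)+t\langle\nabla f(x_t),w_t-x^*\rangle+L\|w_t-w_{t-1}\|^2.\tag{11}$$
Put $\Theta_t(\ell)=\|w_{t-\ell}-x^*\|^2-\|w_t-x^*\|^2-\|w_t-w_{t-\ell}\|^2$. The optimality of $w_t$ gives
$$\langle\tilde q_t,w_t-x^*\rangle\le L\Theta_t(1)+\sum_h\frac{\lambda_h}2\Theta_t(4\ell_h),$$
and telescoping gives $\sum_t\Theta_t(\ell)\le\ell D^2-\sum_t\|w_t-w_{t-\ell}\|^2$.

Substitute $t\nabla f(x_t)=\tilde q_t-\varepsilon_t-\sum_hY_t^h$ into (11) and sum over $t$. The negative terms cancel the squared movements in (10) and (11), leaving
$$\alpha_{1:T}\mathcal R\le LD^2+D\sum_t\sqrt{\mathbb E\|\varepsilon_t\|^2}+\sum_h\Big(2\lambda_h\ell_hD^2+\frac{CTMdkb_h^2}{m^2\lambda_h}\Big).$$
Since $\ell_h\le2^{h-H+1}T$, the last sum is
$$\lesssim\frac{D\sqrt{Mdk}}m\sum_hb_h\sqrt{T\ell_h}\lesssim\frac{SDT\sqrt{Mdk}}{\rho m}\sum_h2^{-(H-h)/4}\lesssim\frac{SDT\sqrt{Mdk}}{\rho m}.$$
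Apply (7) and divide by $\alpha_{1:T}\ge T^2/2$. ∎
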